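# Simulating transductive conformal predictors with polynomially many p-values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transductive conformal predictor for $k$ test objects and $M$ possible labels computes $M^k$ p-values. This paper shows that polynomially many suffice, up to a tolerance $\delta$ in validity, if spare labelled observations are available. For fixed $M$ and $\delta$, $O(k^2)$ spare observations let us replace any transductive predictor by one that ranks label sequences by a sum of scores of individual objects. With high probability the new prediction regions are no larger than the old ones at every significance level. If the data are exchangeable and the original predictor is valid, the new one errs at level $\epsilon$ with probability at most $\epsilon+2\delta$.

For IID data, $k$ times a polylogarithmic factor spare observations are enough in two cases: when the original regions are usually correct and of polynomial size, and when the expected running time may be proportional to their expected size. About $k$ spare observations are necessary if the training sequence of the original predictor is held fixed.

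## 1 Introduction

In transductive conformal prediction we are given $k$ test objects at once and want a set of label sequences that contains the true one with a prescribed probability. Vovk [17] introduced transductive conformal predictors (TCPs) for this task. A TCP tries every labelling of the test objects, and it may retrain its underlying algorithm on each of them. This makes TCPs very general, but their cost is exponential in $k$.

The main question of [17] is whether a computationally feasible predictor can be as informative as a TCP. Experiments with $k=2$ suggested that Bonferroni predictors are. For longer test sequences, however, Bonferroni regions can be far too large [1, 7]. Later work has mostly worked with a scoring rule trained in advance [1, 7, 10], with no guarantee relative to a given TCP. Gazin et al. [7] pose two open problems: approximating a batch prediction region efficiently, and summarizing it concisely when it is large.

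We show that, given enough spare observations, *every* transductive predictor can be matched in the size of its regions using polynomially many of its p-values. The label space must be finite, but no structure or stability of the predictor is assumed. The new regions are described by $kM$ numbers and one label sequence. The comparison is always with the original predictor trained without the spare observations. Their number does not depend on the length of the training sequence or on the object space, so in the online mode with fixed $k$ they add only a constant to the expected number of multiple predictions.

Section 2 describes the setting. Section 3 solves the problem when the probabilities of the labels are known. Section 4 learns probabilities that are an adequate substitute, by a form of boosting in the spirit of [4, 11, 15]. The main result is in Section 5. Section 6 reduces the number of spare observations to nearly $k$ in two IID cases and proves the lower bound. Section 7 discusses earlier work, and Section 8 concludes. One lemma is proved in Appendix A.

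## 2 Black Boxes and Additive Regions

The object space $\mathbf X$ is a measurable space. The label space $\mathbf Y$ is finite and ordered, with $M:=|\mathbf Y|\ge2$. An *observation* is an element of $\mathbf Z:=\mathbf X\times\mathbf Y$. The data consist of three parts:

- a *training sequence* $\zeta\in\mathbf Z^l$;
- $N$ *spare* observations;
- $k$ test observations, with known objects $x=(x_1,\dots,x_k)$ and unknown labels $y=(y_1,\dots,y_k)$.

A *black box* is a measurable function $p:\mathbf Z^l\times\mathbf Z^k\to[0,1]$. For a labelling $v\in\mathbf Y^k$ we write
$$p(v):=p\bigl(\zeta,((x_1,v_1),\dots,(x_k,v_k))\bigr),\qquad \Gamma^\epsilon:=\{v\mid p(v)>\epsilon\}.$$
The black box is *valid* if $\mathbb P(p(y)\le\epsilon)\le\epsilon$ for all $\epsilon>0$ and all exchangeable distributions of the data.

The main example is the TCP determined by a function $A(\zeta_1,\zeta_2)$ that does not depend on the ordering of $\zeta_1$. Consider all ways of selecting an ordered $k$-tuple $\zeta_2$ from the $l+k$ observations, with $\zeta_1$ formed by the rest. Then $p(v)$ is the fraction of selections for which $A$ is at least as large as for the actual one. TCPs are valid [17]. Randomized black boxes are covered by fixing their random seed.

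A *simulator* is a randomized algorithm that receives $\zeta$, the spare observations and $x$. It may *call* the black box, that is, evaluate $p(\zeta,\cdot)$ at a point of $\mathbf Z^k$. It outputs regions $\hat\Gamma^\epsilon\subseteq\mathbf Y^k$. We charge one unit of time for a call, for an operation on real numbers (including $\exp$ and $\ln$), and for a uniform random number. The actual cost of a call depends on the black box. For the rankmax TCP of [17] it is essentially the cost of $l+k$ nonconformity scores.

Given scores $\alpha_j(\upsilon)$, $j\le k$, $\upsilon\in\mathbf Y$, order the labellings by increasing $\sum_j\alpha_j(v_j)$, breaking ties lexicographically. Denote this order by $\prec$. An *additive region* is an initial segment of such an order. It is specified by the scores and, if it is not empty, by its last element.

Additive regions are easy to use. The $\prec$-first labelling with prescribed labels in some positions is found by choosing the best label in each of the other positions separately. We can therefore find in polynomial time the labels that the region allows in each position. Depth-first search lists the region with polynomial delay, and in particular decides whether it is empty, a singleton or multiple. Dynamic programming finds the first labelling with a given number of occurrences of a label, and hence the exact range of each class count.

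## 3 Rearranged Predictors

A *forecast* is a strictly positive probability vector on $\mathbf Y$. Suppose we have forecasts $\pi_1,\dots,\pi_k$ for the test objects. Let $Q:=\pi_1\times\dots\times\pi_k$, and let $\prec$ be the order given by the scores $-\ln\pi_j(\upsilon)$. The idea is to hand the largest p-values to the most probable labellings.

Fix $\delta,\beta\in(0,1)$ and set
$$m:=\lceil32\delta^{-2}\ln(4/\beta)\rceil,\qquad \nu:=\lceil\delta m/4\rceil .$$
The *rearranged predictor* works as follows:

- Draw $v^1,\dots,v^m$ independently from $Q$ and call the black box on each.
- Sort the resulting p-values as $p_{(1)}\ge\dots\ge p_{(m)}$, and set $p_{(i)}:=0$ for $i>m$.
- With $R(v):=|\{h\mid v^h\prec v\}|$, define
$$\hat p(v):=p_{(R(v)+\nu+1)},\qquad \hat\Gamma^\epsilon:=\{v\mid\hat p(v)>\epsilon\}.$$

Let $n_\epsilon:=|\{h\mid p(v^h)>\epsilon\}|$. For $\epsilon>0$,
$$v\in\hat\Gamma^\epsilon\iff R(v)+\nu+1\le n_\epsilon. \tag{1}$$
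Thus $\hat\Gamma^\epsilon$ is additive. It is empty if $n_\epsilon\le\nu$, and otherwise it ends with the $(n_\epsilon-\nu)$th sampled labelling in the order $\prec$.

**Lemma 1.** *Fix any $\zeta$, $x$ and forecasts.*

*(a) With probability at least $1-\beta$, $|\hat\Gamma^\epsilon|\le|\Gamma^\epsilon|$ for all $\epsilon>0$.*

*(b) If $v^0$ is a further independent draw from $Q$, then for all $\epsilon>0$,*
$$\mathbb P(\hat p(v^0)\le\epsilon)\le\mathbb P(p(v^0)\le\epsilon)+\delta/2 .$$

*Proof.* (a) The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [12] says that the empirical distribution function of $m$ IID variables is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$. Apply it with $t=\delta/8$ to the values $p(v^h)$ and to the positions of the $v^h$ in the order $\prec$. With probability at least $1-\beta$, for all $\epsilon$ and $v$,
$$n_\epsilon/m\le Q(\Gamma^\epsilon)+\delta/8,\qquad Q\{v'\mid v'\prec v\}\le R(v)/m+\delta/8 .$$
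Suppose these hold, $\hat\Gamma^\epsilon$ is not empty, and $v$ is its last element. By (1),
$$Q\{v'\mid v'\prec v\}\le\frac{n_\epsilon-\nu-1}{m}+\frac\delta8<Q(\Gamma^\epsilon).$$
The set on the left has the largest $Q$-probability among all sets of size at most $|\hat\Gamma^\epsilon|-1$. Hence $|\Gamma^\epsilon|\ge|\hat\Gamma^\epsilon|$.

(b) Let $n^+$ be the number of $h\in\{0,\dots,m\}$ with $p(v^h)>\epsilon$. Since $n_\epsilon\ge n^+-1$, (1) gives $v^0\in\hat\Gamma^\epsilon$ whenever $R(v^0)<n^+-\nu-1$. At least $n^+-\nu-1$ of the $m+1$ draws are strictly preceded by fewer than $n^+-\nu-1$ draws. By symmetry,
$$\mathbb P(v^0\in\hat\Gamma^\epsilon)\ge\frac{\mathbb E n^+-\nu-1}{m+1}=Q(\Gamma^\epsilon)-\frac{\nu+1}{m+1}.$$
Finally, $(\nu+1)/(m+1)\le\delta/4+2/m\le\delta/2$. □

Part (a) holds however poor the forecasts are. Part (b) concerns labels drawn from the forecasts, and it remains to transfer it to the true labels.

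## 4 Learning the Forecasts

On an arbitrary object space the conditional probabilities of the labels cannot be estimated from a bounded number of observations. We will only need forecasts that pass certain checks.

A *rule* $q$ assigns a forecast $q(x')=q(\cdot\mid x')$ to each object $x'$. A *record* is a triple (object, forecast, label). The *$q$-record* of an observation $(x',y')$ is $(x',q(x'),y')$. To *relabel at rate $s$* is to replace the label of each record, independently with probability $s$, by a draw from its forecast. A *check* is a measurable function $D(\xi_1,\dots,\xi_k;\omega)\in[-1,1]$ of $k$ records and a random seed $\omega$.

We use the standard inequality for exponential weights [6]. Let $\pi$ be a positive probability vector, let $G$ take values in an interval of length at most $1/\eta$, and let $\pi^+\propto\pi e^{\eta G}$. Then
$$\ln\frac{\pi^+(a)}{\pi(a)}\ge\eta\bigl(G(a)-\mathbb E_\pi G\bigr)-\eta^2\operatorname{Var}_\pi G. \tag{2}$$
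This follows from $e^t\le1+t+t^2$ for $t\le1$ and from $\ln(1+t)\le t$.

### One update

An *update* takes a rule $q$, a check $D$, parameters $r\in(0,1]$ and $\eta\in(0,1/4]$, and $2k$ observations $z_{i,b}$, where $i\le k$ and $b\in\{0,1\}$. It proceeds as follows:

- Draw $u\in[0,1]$ and $j\in\{1,\dots,k\}$ uniformly and independently.
- Relabel the $q$-records of the $z_{i,b}$ at rate $s:=ru^2$, obtaining records $\xi_{i,b}$.
- Draw independently $k$ uniform vectors $\sigma^h\in\{0,1\}^k$ and $k$ seeds $\omega^h$. For a record $\xi$, let $\xi_\sigma[\xi]$ be the sequence $(\xi_{1,\sigma_1},\dots,\xi_{k,\sigma_k})$ with its $j$th element replaced by $\xi$. Set
$$g(\xi):=\frac1k\sum_{h=1}^kD(\xi_{\sigma^h}[\xi];\omega^h).$$
- Output the rule
$$q^+(\upsilon\mid x')\propto q(\upsilon\mid x')\exp\bigl(2\eta u\,g(x',q(x'),\upsilon)\bigr).$$

The records and the random choices are stored. Consequently $q^+(x')$ is obtained from $x'$ and $q(x')$ by $kM$ evaluations of $D$, without evaluating $q$ at any other object. The cost of evaluating a rule therefore grows only linearly with the number of updates.

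**Lemma 2.** *Suppose the $z_{i,b}$ and one more observation $z^*=(x^*,y^*)$ are exchangeable. Let $\Phi(s)$ be the expected value of $D$ on the $q$-records of $k$ of these observations, relabelled at rate $s$. Then*
$$k\,\mathbb E\ln\frac{q^+(y^*\mid x^*)}{q(y^*\mid x^*)}\ge\frac{\eta\,(\Phi(0)-\Phi(r))-18\eta^2}{r}.$$

*Proof.* Apply (2) to $\pi:=q(x^*)$ and $G(\upsilon):=2u\,g(x^*,\pi,\upsilon)\in[-2,2]$. It suffices to prove
$$\mathbb E\bigl(G(y^*)-\mathbb E_\pi G\bigr)=\frac{\Phi(0)-\Phi(r)}{rk},\qquad \mathbb E\operatorname{Var}_\pi G\le\frac{18}{rk}. \tag{3}$$

*The mean.* Let $\Psi(s_1,\dots,s_k)$ be the expected value of $D$ when position $i$ is relabelled at rate $s_i$. This function is affine in each argument, and $\Phi(s)=\Psi(s,\dots,s)$. Condition on $u$ and $j$. By exchangeability, $g(x^*,\pi,y^*)$ has expectation $\Psi$ evaluated at $s_j=0$ and $s_i=s$ for $i\ne j$. Replacing $y^*$ by a draw from $\pi$ changes $s_j$ to $1$. The difference of the two expectations is $-\partial_j\Psi(s,\dots,s)$, whose average over $j$ is $-\Phi'(s)/k$. The first expectation in (3) is therefore
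$$-\frac1k\int_0^12u\,\Phi'(ru^2)\,du=\frac{\Phi(0)-\Phi(r)}{rk}.$$

*The variance.* Condition on $u>0$. Let $f_j(\xi)$ be the expectation of $g(\xi)$ over the $\sigma^h$ and $\omega^h$ only. The function $f_j$ does not involve $\xi_{j,0}$ or $\xi_{j,1}$. Put $F(\sigma):=\mathbb E_\omega D(\xi_{1,\sigma_1},\dots,\xi_{k,\sigma_k};\omega)$. Then
$$f_j(\xi_{j,0})-f_j(\xi_{j,1})=2\,\mathbb E_\sigma\bigl[F(\sigma)(-1)^{\sigma_j}\bigr].$$
The functions $(-1)^{\sigma_j}$ are orthonormal and $|F|\le1$. By Bessel's inequality the squares of these differences sum over $j$ to at most $4$. As $j$ is uniform,
$$\mathbb E\bigl(f_j(\xi_{j,0})-f_j(\xi_{j,1})\bigr)^2\le4/k .$$

By exchangeability we may replace $\xi_{j,0}$ here by the $q$-record of $z^*$ relabelled at rate $s$. With probability $s$ this record is $\tilde\xi:=(x^*,\pi,\tilde y)$, where $\tilde y$ is drawn from $\pi$. Hence
$$\mathbb E\bigl(f_j(\tilde\xi)-f_j(\xi_{j,1})\bigr)^2\le\frac4{sk}.$$
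Given all the records and $j$, the variable $g(\tilde\xi)$ has mean $f_j(\tilde\xi)$ and variance at most $1/k$. A variance is at most the mean squared deviation from any constant, and $f_j(\xi_{j,1})$ does not depend on $\tilde y$. So, still given $u$,
$$\mathbb E\operatorname{Var}_\pi G\le4u^2\,\mathbb E\bigl(g(\tilde\xi)-f_j(\xi_{j,1})\bigr)^2\le\frac{4u^2}k+\frac{16}{rk}.$$
Since $\mathbb Eu^2=1/3$, this proves (3). □

### Many updates

Let $D_1,\dots,D_J$ be checks, $q_1$ an initial rule, and $w_1$ the uniform distribution on $\{1,\dots,J\}$. In round $t=1,\dots,T$:

- Take $2k$ unused spare observations.
- Obtain $q_{t+1}$ by updating $q_t$ with the check $\sum_aw_t(a)D_a$ and $r=1$.
- Let $d_t(a)$ be the value of $D_a$, with a fresh seed, on the $q_t$-records of the first $k$ of these observations (with their true labels).
- Set $w_{t+1}(a)\propto w_t(a)e^{\eta d_t(a)}$.

Write $\bar d:=\max_a\frac1T\sum_td_t(a)$. The rule $q_1$ may have been computed from other spare observations, which then count as used. The checks may depend on $\zeta$.

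**Lemma 3.** *Let the data be exchangeable. Suppose that, for all objects and forecasts, each $D_a$ has expectation at most $\rho$ when the labels are drawn independently from the forecasts. Suppose also that*
$$-k\,\mathbb E\ln q_1(y_1\mid x_1)\le H,\qquad T\ge\eta^{-2}(H+\ln J).$$
*Then $\mathbb E\bar d\le\rho+20\eta$. If $\tau$ is an independent uniform element of $\{1,\dots,T\}$, the expected value of each $D_a$ on the $q_\tau$-records of the test observations is also at most $\rho+20\eta$.*

*Proof.* Let $\mathcal F_t$ be generated by $\zeta$ and by the observations and random choices used before round $t$. Given $\mathcal F_t$, both $q_t$ and $w_t$ are fixed, and the unused spare observations together with the test observations are exchangeable.

Apply Lemma 2 conditionally on $\mathcal F_t$ with $z^*=(x_1,y_1)$, and call the resulting function $\Phi_t$. By assumption $\Phi_t(1)\le\rho$. The logarithms telescope over $t$, and $q_{T+1}\le1$, so
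$$H\ge\sum_t\bigl(\eta\,(\mathbb E\Phi_t(0)-\rho)-18\eta^2\bigr). \tag{4}$$
Applying (2) to $w_t$ and summing over $t$ gives, for every $a$,
$$\ln J\ge\sum_t\bigl(\eta\,(d_t(a)-\mathbb E_{w_t}d_t)-\eta^2\bigr). \tag{5}$$
The conditional expectation of $\mathbb E_{w_t}d_t$ given $\mathcal F_t$ is $\Phi_t(0)$. Maximize over $a$ in (5), take expectations and add (4). This yields
$$\mathbb E\bar d\le\rho+19\eta+\frac{H+\ln J}{\eta T}\le\rho+20\eta .$$
By conditional exchangeability, the expected value of $D_a$ on the $q_t$-records of the test observations is $\mathbb Ed_t(a)$. Averaging over $t$ gives the last claim. □

## 5 Universality

**Theorem 1.** *Let $\delta,\beta\in(0,1)$ and*
$$T:=\bigl\lceil1600\,\delta^{-2}\bigl(k\ln M+\ln\lceil1/\delta\rceil\bigr)\bigr\rceil .$$
*There is a simulator that uses $N=2kT$ spare observations, runs in time polynomial in $k$, $M$, $1/\delta$ and $\ln(1/\beta)$, and outputs nested additive regions with the following properties for every black box.*

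*(i) For every data sequence, with probability at least $1-\beta$,*
$$|\hat\Gamma^\epsilon|\le|\Gamma^\epsilon|\quad\text{for all }\epsilon\in(0,1). \tag{6}$$

*(ii) For every exchangeable distribution of the data and every $\epsilon\in(0,1)$,*
$$\mathbb P(y\notin\hat\Gamma^\epsilon)\le\mathbb P(p(y)\le\epsilon+\delta)+\delta . \tag{7}$$

*In particular, if the black box is valid, the probability of error is at most $\epsilon+2\delta$.*

*Proof.* Let $J:=\lceil1/\delta\rceil$. Given $k$ records with labels $v$, run the rearranged predictor on their objects and forecasts, using the seed $\omega$ for sampling. Define
$$D_a:=\mathbf 1\{\hat p(v)\le a\delta\}-\mathbf 1\{p(v)\le a\delta\},\qquad a=1,\dots,J, \tag{8}$$
where $p$ is also evaluated on the objects of the records. By Lemma 1(b), these checks satisfy the assumption of Lemma 3 with $\rho=\delta/2$.

The simulator runs $T$ rounds with $\eta=\delta/40$, starting from the uniform rule, so that $H=k\ln M$. It then draws $\tau$ and outputs the rearranged predictor for the forecasts $q_\tau(x_1),\dots,q_\tau(x_k)$.

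Part (i) is Lemma 1(a). Lemma 3 gives $\mathbb P(\hat p(y)\le a\delta)\le\mathbb P(p(y)\le a\delta)+\delta$ for every $a$. Taking the smallest $a$ with $a\delta\ge\epsilon$ proves (ii).

All $J$ checks can be evaluated together with $m+1$ calls. Computing $q_t$ at one object therefore takes at most $TkM(m+1)$ calls, and this is done for $N+k$ objects. The total number of calls is $O(k^2T^2Mm)$, and the remaining work is polynomial as well. □

For fixed $M$, $\delta$ and $\beta$, the simulator uses $O(k^2)$ spare observations and $O(k^4)$ calls.

*Remark.* By (6), the $i$th largest value of $\hat p$ is at most the $i$th largest value of $p$, for every $i$. The theorem therefore covers the number of multiple predictions, which is the criterion of [17]. It also covers criteria of [18] such as the sum of the p-values and the second largest p-value.

*Remark.* Additive regions cannot be replaced by product sets, which are what Bonferroni predictors output. Let $k\ge2$, and let the labels be IID Bernoulli with parameter $1/k$, independent of the objects. The set of labellings with at most three ones has size $O(k^3)$ and errs with probability at most $\binom k4k^{-4}\le1/24$. A nonempty product set of size at most $2^{k/2}$ fixes at least $k/2$ labels, so it errs with probability at least $1-e^{-1/2}$.

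In the online mode of [17] with batches of length $k$, trial $n$ predicts the $n$th batch from the $(n-1)k$ earlier observations. Suppose we have a valid black box for each trial, with regions $\Gamma_n^\epsilon$. The *online simulator* outputs $\mathbf Y^k$ in the first $2T$ trials. In each later trial $n$ it shuffles the earlier observations, treats $N$ of them as spare, and applies Theorem 1 with $\beta=n^{-2}$.

**Corollary 1.** *Let the observations be exchangeable, let $\epsilon+2\delta<1$, and let $n_0$ be any horizon. The errors of the online simulator at level $\epsilon$ up to trial $n_0$ are dominated by independent Bernoulli variables with parameter $\epsilon+2\delta$. For every nondecreasing $\lambda:\{0,1,\dots\}\to[0,1]$,*
$$\mathbb E\sum_{n\le n_0}\lambda(|\hat\Gamma_n^\epsilon|)\le\mathbb E\sum_{n\le n_0}\lambda(|\Gamma_n^\epsilon|)+2T+1 .$$

*Proof.* We use the backward argument of [17]. Given the data, errors at different trials are independent. Let $\theta_n$ be the conditional probability of error at trial $n$. Because of the shuffling, $\theta_{n+1},\theta_{n+2},\dots$ are invariant under permutations of the first $nk$ observations. The average of $\theta_n$ over these permutations is at most $\epsilon+2\delta$, by Theorem 1 applied to a random ordering of a fixed sequence. So the probability of error at trial $n$, given all later errors, is at most $\epsilon+2\delta$. Generating the errors in the order $n_0,\dots,1$ from independent uniform variables gives the domination.

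The region simulated at trial $n>2T$ has the same distribution as $\Gamma_{n-2T}^\epsilon$. The inequality now follows from (6) and $\sum_{n\ge2}n^{-2}<1$. □

## 6 Fewer Spare Observations

In this section the spare and test observations are IID and independent of $\zeta$.

### Small regions

The factor $k\ln M$ in $T$ is the logarithm of the largest possible size of a region. Up to logarithmic factors, it can be replaced by the logarithm of a typical size, at the price of a worse dependence on $\delta$.

Fix $\zeta$, a level $\epsilon_0$ and a number $L\ge1$, and consider the condition
$$\mathbb P(y\notin\Gamma^{\epsilon_0})+\mathbb P(|\Gamma^{\epsilon_0}|>L)\le1/2 . \tag{9}$$

**Lemma 4.** *Given $\epsilon_0$ and $L$, one can compute a rule $q_1$ from $O(k\ln(2L)\ln^2(kM))$ spare observations such that, under (9),*
$$-k\,\mathbb E\ln q_1(y_1\mid x_1)\le H_L,$$
*where $H_L=O(\ln(2L)\ln(kM))$ is an explicit number with $H_L\ge1$. The time needed to compute and to evaluate $q_1$ is polynomial in $k$, $M$ and $\ln(2L)$.*

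The proof is in Appendix A.

**Theorem 2.** *Given $\epsilon_0$, $L$, $\delta$ and $\beta$, there is a simulator with nested additive regions that uses*
$$N=O\bigl(\delta^{-4}\,k\ln(2L)\ln^2(kM/\delta)\bigr)$$
*spare observations and time polynomial in $k$, $M$, $\ln(2L)$, $1/\delta$ and $\ln(1/\beta)$. It satisfies (7) for every black box, every $\zeta$ and all IID data. If (9) holds, it also satisfies (6) with probability at least $1-\beta-\delta$.*

*Proof.* Run the simulator of Theorem 1 with $\delta':=\delta^2/2$ in place of $\delta$ and with three changes:

- start from the rule of Lemma 4;
- use $T=\lceil\eta^{-2}(H_L+\ln J)\rceil$ rounds;
- if $\bar d>\delta/2$, output $\mathbf Y^k$ at all levels.

The bounds on $N$ and on the time follow. The last of the checks (8) is identically zero, so $\bar d\ge0$. Under (9), Lemma 3 gives $\mathbb E\bar d\le\delta'$, and Markov's inequality gives $\mathbb P(\bar d>\delta/2)\le\delta$. Together with Lemma 1(a), this proves the claim about (6).

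Now drop (9), and let $\mu_t(a):=\mathbb E(d_t(a)\mid\mathcal F_t)$. Given all $T$ rounds, the expected value of $D_a$ on the $q_\tau$-records of the test observations is $\frac1T\sum_t\mu_t(a)$, by independence. The differences $d_t(a)-\mu_t(a)$ are orthogonal and have variance at most $1$. The simulator cannot err when $\bar d>\delta/2$. Therefore, with $a$ the smallest index such that $a\delta'\ge\epsilon$,
$$\mathbb P(y\notin\hat\Gamma^\epsilon)-\mathbb P(p(y)\le a\delta')\le\mathbb E\Bigl[\mathbf 1\{\bar d\le\delta/2\}\,\frac1T\sum_t\mu_t(a)\Bigr]\le\frac\delta2+\frac1{\sqrt T}\le\delta .$$
This implies (7). □

### Listing the original region

Theorems 1 and 2 compare sizes. If there is time to write the region down, we can obtain a subset of it, so that the simulator is "at least as good" in the sense of [17].

Fix $\epsilon$ and split $N=Kk$ spare observations into $K$ blocks of length $k$. For a prefix $v\in\mathbf Y^j$, its $h$th *completion* is the sequence $(x_1,v_1),\dots,(x_j,v_j)$ followed by the last $k-j$ observations of block $h$. The *listing simulator* works as follows:

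- Let $S_0$ consist of the empty prefix.
- For $j=1,\dots,k$, let $S_j$ consist of the one-label extensions of elements of $S_{j-1}$ that have a completion with p-value above $\epsilon$.
- Output $\hat\Gamma^\epsilon:=S_k$.

**Theorem 3.** *The listing simulator always has $\hat\Gamma^\epsilon\subseteq\Gamma^\epsilon$. For IID data, its expected number of calls is at most $kMK(1+K\,\mathbb E|\Gamma^\epsilon|)$, and for every $\gamma\in(0,1)$,*
$$\mathbb P(y\notin\hat\Gamma^\epsilon)\le\frac{\mathbb P(y\notin\Gamma^\epsilon)}{1-\gamma}+k(1-\gamma)^K .$$

*Proof.* For $j=k$ a completion involves no spare observations, which gives the inclusion.

Fix $j$ and $h$. The prefixes whose $h$th completion is accepted give distinct elements of the black box's region for the objects of that completion. This region has the same distribution as $\Gamma^\epsilon$. Hence $\mathbb E|S_j|\le K\,\mathbb E|\Gamma^\epsilon|$ for $j\ge1$. Step $j$ makes at most $MK|S_{j-1}|$ calls, and the bound on calls follows.

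Let $U_j$ be the conditional probability of $y\notin\Gamma^\epsilon$ given $\zeta$ and the first $j$ test observations. This is a nonnegative martingale, so
$$\mathbb P\Bigl(\max_jU_j\ge1-\gamma\Bigr)\le\frac{\mathbb P(y\notin\Gamma^\epsilon)}{1-\gamma}.$$
Given $\zeta$ and all test observations, the $K$ completions of the true prefix of length $j$ are rejected independently, each with probability $U_j$. If all $U_j$ are below $1-\gamma$, the probability that the true prefix is lost at some step is at most $k(1-\gamma)^K$. □

For a valid black box, $K=\lceil\log_2(k/\delta)\rceil$ and $\gamma=1/2$ give probability of error at most $2\epsilon+\delta$. The choice $K=\lceil(2/\delta)\ln(2k/\delta)\rceil$ and $\gamma=\delta/2$ gives $\epsilon+\delta$.

### A lower bound

Recall that a simulator calls the black box only with the given training sequence $\zeta$.

**Theorem 4.** *Let $\mathbf X$ be finite, $N<k$, and $k/(l+k)\le\epsilon<1$. For every $L$ and every simulator that makes at most $C$ calls, there are a TCP and an IID distribution such that $\Gamma^\epsilon=\{y\}$ except with probability at most $(l+k)^2/|\mathbf X|$, whereas*
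$$\mathbb P\bigl(y\in\hat\Gamma^\epsilon,\ |\hat\Gamma^\epsilon|\le L\bigr)\le(C+L)M^{N-k}+\frac{(l+N+k)^2}{|\mathbf X|}.$$

*Proof.* For $\phi:\mathbf X\to\mathbf Y$, let the objects be uniform and labelled by $\phi$. Call an observation *wrong* if it disagrees with $\phi$. Set $A(\zeta_1,\zeta_2):=1$ if all objects in $\zeta_1\zeta_2$ are distinct, some observation is wrong, and the wrong observation with the smallest object (in a fixed order of $\mathbf X$) lies in $\zeta_2$. Otherwise set $A:=0$.

Since $\zeta$ has no wrong observations, a call returns $1$ if its $l+k$ objects contain a repetition or if all its labels are right. Otherwise it returns $k/(l+k)$. This proves the claim about $\Gamma^\epsilon$.

Now choose $\phi$ uniformly at random. Condition on all $l+N+k$ objects, assumed distinct, on the $l+N$ known labels, and on the simulator's random choices. Run the simulator against a dummy box that returns $1$ on calls with a repetition and $k/(l+k)$ on all other calls. This run is independent of the remaining values of $\phi$.

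A call without repetitions involves at least $k-N$ objects with unknown labels. The real box therefore answers it differently with probability at most $M^{N-k}$. If the output of the dummy run has at most $L$ elements, it contains $y$ with probability at most $LM^{-k}$. Adding the probability that two objects coincide gives the bound on average over $\phi$, and hence for some $\phi$. □

Thus, when $\mathbf X$ is large, simulation with polynomially many calls needs $k-O(\log k)$ spare observations, even for a TCP that almost always outputs the correct singleton. For fixed $M$ and $\delta$ and regions of polynomial size, Theorems 2 and 3 attain this number up to polylogarithmic factors.

## 7 Comparisons

**Universality and approximation.** Existing universality theorems [14, 17] say that valid predictors are dominated by conformal ones, without regard to computation. Theorem 1 goes from an arbitrary transductive predictor to a tractable one. Bhattacharyya et al. [2] give approximations to full conformal prediction for one test object with coverage at least $1-2\epsilon$.

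**Likelihood ordering.** Ordering labellings by a product of estimated probabilities is the Neyman–Pearson recipe, and it is used in [1, 7]. Behboodi et al. [1] bound the resulting size in terms of the Kullback–Leibler divergence between the true and estimated conditional distributions. Our forecasts need not be close to the true ones, and the guarantee is relative to a given predictor. Listing a conformal region in the order of its scores appears in [3].

**Forecasts that pass checks.** That forecasts can be made to pass checks which they themselves expect to pass is the principle of defensive forecasting [19]. Its computational forms include the regularity lemma of Trevisan et al. [15], the characterization of pseudoentropy in [16], and outcome indistinguishability [4]. Acting optimally for such forecasts is the idea of [9].

The closest results are those of Marcussen et al. [11] and Dwork and Tankala [5], who characterize efficient testing from $k$ IID observations through simulated distributions. Their route requires accuracy $\delta/k$ for a single observation, for which standard boosting takes of the order of $k^2/\delta^2$ rounds. The variance bound in Lemma 2 reduces this to $O(k/\delta^2)$ for fixed $M$, and it needs only exchangeability.

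**Padding and pruning.** Filling a test sequence with training observations is a known way of making a transductive learner inductive; see, e.g., [13]. Growing and pruning a list of prefixes is familiar from list decoding in the style of Goldreich and Levin [8].

## 8 Conclusion

For finite label spaces, the exponential search in transductive conformal prediction can be traded for polynomially many spare observations and an arbitrarily small loss of validity, with no increase in the size of the regions with high probability. This supports the suggestion of [17] that feasible predictors can match TCPs, although additive regions have to take the place of Bonferroni products.

Three questions remain open.

- For exponentially large regions, the number of spare observations needed in polynomial time is only known to lie between about $k$ and $O(k^2)$.
- Theorem 4 does not cover algorithms that call the black box with modified training sequences.
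- The constants in Theorems 1 and 2 are large, and no experiments have been run. The listing simulator is the most natural candidate for an empirical study.

## A Proof of Lemma 4

If a rule is poor, even a low rate of relabelling takes the labels out of a small region. The factor $1/r$ in Lemma 2 then gives rapid progress.

Set
$$B:=\ln(4L),\qquad \Lambda:=2\ln(2kM),\qquad \eta:=\frac1{144},\qquad c:=\frac\eta8,\qquad \kappa:=\frac c{2B\Lambda}.$$
Let $D$ be the check that equals $1$ if the p-value of the labelled records exceeds $\epsilon_0$, and $0$ otherwise. Start from the uniform rule $q$ and repeat the following $\lceil\kappa^{-1}\ln(kM)\rceil$ times:

- On $k$ unused spare observations $(x_i',y_i')$ compute
$$W:=2+\frac1{2B}\sum_{i=1}^k\bigl(1-q(y_i'\mid x_i')\bigr).$$
- Update $q$ on $2k$ further observations, with the check $D$ and $r:=1/W$.
- Mix the result with the uniform rule, giving the uniform rule weight $1/(2k)$.

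The final rule is $q_1$. The bounds on time and on the number of observations are immediate.

Consider one repetition, conditionally on the past. For a fresh observation $(x',y')$ put
$$\ell:=-k\,\mathbb E\ln q(y'\mid x'),\qquad e:=k\,\mathbb E\bigl(1-q(y'\mid x')\bigr).$$
We have $q\ge1/(2kM)$, and $-\ln t\le\Lambda(1-t)$ on $[1/(2kM),1]$. Hence $e\ge\ell/\Lambda$.

Since $r\le1/2$, after relabelling at rate $r$ the label of $(x',y')$ takes any given value with probability at most $1-r(1-q(y'\mid x'))$. A union bound over the elements of a region of size at most $L$, together with independence, gives
$$\Phi(r)\le\mathbb P(|\Gamma^{\epsilon_0}|>L)+L(1-re/k)^k\le\mathbb P(|\Gamma^{\epsilon_0}|>L)+L\exp(-re).$$
If $W\le e/B$, the last term is at most $1/4$, and (9) gives $\Phi(0)-\Phi(r)\ge1/4$. In any case $\Phi(0)-\Phi(r)\ge-1$.

Note that $18\eta^2=c$. By Lemma 2, given $W$, the update decreases $\ell$ in expectation by at least $cW$ if $W\le e/B$, and increases it by at most $9cW$ otherwise. The expected decrease is therefore at least
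$$c\,\mathbb EW-10c\,\mathbb E\bigl[W\mathbf 1\{W>e/B\}\bigr]. \tag{10}$$

Here $\mathbb EW=2+e/(2B)$ and $\operatorname{Var}W\le e/(4B^2)$. We claim that the last expectation in (10) is at most $6$. If $e<8B$, this follows from $\mathbb EW<6$. If $e\ge8B$, then $\mathbb EW\le3e/(4B)$, so on the event $W>e/B$,
$$(W-\mathbb EW)^2\ge\frac{W^2}{16}\ge\frac{We}{16B}.$$
The expectation is then at most $16B\operatorname{Var}W/e\le4/B<6$.

So (10) is at least $ce/(2B)-60c\ge\kappa\ell-1$. Mixing with the uniform rule increases $\ell$ by at most $-k\ln(1-1/(2k))\le1$. The expected value of $\ell$ after the repetition is thus at most $(1-\kappa)\ell+2$. Initially $\ell=k\ln M$, so after all repetitions
$$\mathbb E\ell\le\frac{k\ln M}{kM}+\frac2\kappa\le1+\frac2\kappa=:H_L .$$
□
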